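# The Filter Order of Adaptive Output Feedback with Matched Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibson, Qu, Annaswamy and Lavretsky control an $n$-state minimum phase plant of relative degree one, with matched uncertainty, using the $n$ filter states of a closed-loop reference model. This note asks how far that number can be lowered. We consider smooth time-invariant controllers that keep their $\mathcal L_2$ tracking bound, are exponentially stable when tuned, and have an update law with no linear term that rests when tuned. For square plants, $n$ is optimal. For almost every reference model with $m$ inputs and $p$ outputs, the optimum is $(3+o(1))mn/p$ as $p/m$ and $n/p$ tend to infinity, three times the order needed for a known plant. The upper bounds come from a globally stable controller that needs no bound on the uncertainty.

## I. Introduction

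An adaptive output feedback controller consists of adjustable parameters and of filters that generate the control, the error and the regressor. Classical designs filter every plant input and output [2]. Gibson et al. [1], building on [3], showed that under a matching condition one closed-loop reference model can replace all of these filters, because it doubles as a state observer. Later work refined the design for non-square plants [4], [5] and extended it to relative degree two [6], keeping a full observer throughout. Song and Tao [7] reduced the classical filter structure using partial state feedback.

More is known about order when the plant is given. One linear functional of the state can be observed with about $n/p$ states [8], and minimal functional observers are characterized in [9]. Lower bounds on order also exist for adaptive stabilizers [10] and nonlinear regulators [11]. These results do not say whether adaptation, whose gradient involves all $n$ states, makes a full observer necessary. We know of no earlier lower bound on the filter states that adaptation adds.

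This note shows that the $n$ filter states of [1] are necessary for square plants, while most of them can be removed when sensors are plentiful. Our controller uses three banks of about $mn/p$ states, one each for the error, the control and the gradient. The third bank is the adjoint of an observer that runs backward in time, and it allows gradient adaptation along a regressor that is never computed. A lower bound shows that the constant three is asymptotically optimal for almost every reference model. The lower bounds allow any number of adjustable parameters, and they apply to the controllers specified in Section II.

Section II formulates the problem and gives the controller. Section III proves its stability. Section IV proves the lower bounds, Section V compares them with the construction, and Section VI concludes.

*Notation.* Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|$. Signal norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and $\langle\cdot\rangle$ is the long-time average. Commands $r$ are continuous, with $\bar r=\sup_t|r(t)|<\infty$. The constant $c$ may change from line to line.

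## II. Control Problem

We write the plant of [1] with its matching condition built in:
$$\dot x=A_mx+B\Lambda(u-\Theta^{*T}x),\qquad y=C^Tx. \tag{1}$$
Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $m\le p\le n$. The matrices $A_m,B,C$ are known, while $\Theta^*$ and $\Lambda$ are not. The plant is to follow
$$\dot x^o=A_mx^o+Br,\qquad y^o=C^Tx^o,\qquad x^o(0)=0. \tag{2}$$
Four assumptions are in force throughout.

**Assumption 1.** $C^TB$ has rank $m$.

**Assumption 2.** $A_m$ is Hurwitz, and $\{A_m,B,C^T\}$ is controllable and observable.

**Assumption 3.** $\begin{bmatrix}sI-A_m&B\\C^T&0\end{bmatrix}$ has full column rank for $\operatorname{Re}s\ge0$.

**Assumption 4.** $\Lambda$ is symmetric and positive definite.

A *controller* is a system
$$\dot w=f(\vartheta,\sigma),\quad u=h(\vartheta,\sigma),\quad \dot\vartheta=g(\vartheta,\sigma),\qquad \sigma=(w,y,r), \tag{3}$$
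where $f,g,h$ are $C^3$, and $f$, $h$, $g$ and $\partial g/\partial\sigma$ vanish at $\sigma=0$ for every $\vartheta$. The conditions on $g$ hold for any product of a regressor and an error that both vanish at $\sigma=0$. They are what separates parameters from filters.

The parameter vector $\vartheta$ may have any finite dimension. The dimension $q$ of $w$ is the *filter order*. The controller receives only $y$ and $r$, so any copy of (2) counts toward $q$.

**Definition 1.** The controller is *$\mathcal L_2$-adaptive at* $(\Theta^*,\Lambda)$ if there are $\vartheta^*$ and $c_0,\delta>0$ with the following properties.

(a) With $\vartheta$ frozen at $\vartheta^*$, the linearization of the $(x,w)$ loop at the origin is Hurwitz.

(b) If $\bar r\le\delta$, the solution from $(x,w,\vartheta)=(0,0,\vartheta^*)$ has $\vartheta\equiv\vartheta^*$.

(c) If $\bar r\le\delta$ and $\Theta^*$ is replaced by $\Theta^*+\Delta$ with $\|\Delta\|\le\delta$, the solution from the same initial state exists for all $t\ge0$ and
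$$\int_0^\infty|y-y^o|^2dt\le c_0\|\Delta\|^2. \tag{4}$$

These are the local consequences of the usual quadratic Lyapunov argument. In particular, the square-plant controller of [1] has them inside its uncertainty bounds, with $q=n$.

Our design uses a variant of the standard coordinates for unknown-input observers [12], [13]. The proof is in Appendix A.

**Lemma 1.** There are an integer $\mu\ge0$ and coordinates $x=(y_1,\xi,\chi)$, $y=(y_1,y_2)$, with $y_1\in\mathbb R^m$, $\chi\in\mathbb R^{n_z}$ and $B=[I\ 0\ 0]^T$, in which every solution of $\dot x=A_mx+Bv$ satisfies
$$\begin{aligned}
\dot y_1&=A_1y_1+A_2\xi+A_3\chi+v,\\
\dot\xi&=(N_--I)\xi+G_-y=(I-N_+)\xi+G_+y,\\
\dot\chi&=A_z\chi+G_zy.
\end{aligned} \tag{5}$$
Here $N_-^\mu=N_+^\mu=0$, $A_z$ is Hurwitz, and $n_z$ is the number of transmission zeros. If $p=m$, then $\xi$ is absent, $\mu=0$ and $n_z=n-m$.

Thus $\xi$ has both a stable and an antistable representation driven by $y$ alone. Put $e=y_1-\hat y$ and $\phi=(y_1,\hat\chi)$. The filters are
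$$\begin{aligned}
\dot{\hat y}&=A_1y_1+\alpha_0+A_3\hat\chi+r+e,\\
\dot{\hat\chi}&=A_z\hat\chi+G_zy,\\
\dot\alpha_k&=-\alpha_k+\alpha_{k+1}+A_2N_-^kG_-y,\\
\dot\gamma_k&=-\gamma_k+\gamma_{k+1}+\Theta_2^TN_-^kG_-y,\\
\dot\zeta_k&=-\zeta_k+\zeta_{k-1},
\end{aligned} \tag{6}$$
for $0\le k<\mu$, where $\alpha_k,\gamma_k,\zeta_k\in\mathbb R^m$, $\alpha_\mu=\gamma_\mu=0$ and $\zeta_{-1}=e$. The control and update laws are
$$u=\Theta_1^T\phi+\gamma_0+K^Tr-\rho^2e, \tag{7}$$
$$\dot\Theta_1=-\phi e^T,\quad \dot\Theta_2=\sum_{k<\mu}N_+^kG_+y\,\zeta_k^T,\quad \dot K=-re^T,\quad \dot\rho=|e|^2. \tag{8}$$
This controller has the form (3), with $\vartheta=(\Theta_1,\Theta_2,K,\rho)$ and
$$q=m+n_z+3m\mu. \tag{9}$$

## III. Stability Analysis

Split $\Theta^{*T}x=\Theta_1^{*T}(y_1,\chi)+\Theta_2^{*T}\xi$, let $K^*=\Lambda^{-1}$, and mark parameter errors with a tilde. The gradient law for $\Theta_2$ would be $-\xi e^T$, but $\xi$ is neither measured nor estimated. The next lemma shows that (8) differs from that law by a total derivative.

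**Lemma 2.** Let $\beta=\sum_{k<\mu}N_+^k\xi\zeta_k^T$ and $\Psi=\tilde\Theta_2-\beta$. Then $\dot\Psi=-\xi e^T$.

*Proof.* The antistable representation in (5) gives
$$\dot\beta=\dot\Theta_2+\sum_{k<\mu}\left(N_+^k\xi\zeta_{k-1}^T-N_+^{k+1}\xi\zeta_k^T\right).$$
The sum telescopes to $\xi e^T$ because $N_+^\mu=0$. ∎

**Theorem 1.** Under Assumptions 1–4, for every $\Theta^*$, every initial state and every bounded command, the solution of (1), (6)–(8) is bounded and $x-x^o\to0$. The controller is $\mathcal L_2$-adaptive at every $(\Theta^*,\Lambda)$.

*Proof.* Define
$$\tilde\chi=\hat\chi-\chi,\qquad \tilde\alpha_k=\alpha_k-A_2N_-^k\xi,\qquad \tilde\gamma_k=\gamma_k-\Theta_2^TN_-^k\xi.$$
Then $\dot{\tilde\chi}=A_z\tilde\chi$, and the stable representation in (5) gives
$$\dot{\tilde\alpha}_k=-\tilde\alpha_k+\tilde\alpha_{k+1},\qquad 
\dot{\tilde\gamma}_k=-\tilde\gamma_k+\tilde\gamma_{k+1}-\dot\Theta_2^TN_-^k\xi. \tag{10}$$
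Hence $\tilde\chi$ and $\tilde\alpha$ decay exponentially. With $v=\Lambda(u-\Theta^{*T}x)$ we have $\dot e=-e-\tilde\alpha_0-A_3\tilde\chi+v-r$. Substituting (7) yields
$$\Lambda^{-1}\dot e=-(\Lambda^{-1}+\rho^2I)e+\tilde\Theta_1^T\phi+\tilde\Theta_2^T\xi+\tilde K^Tr+\tilde\gamma_0+d, \tag{11}$$
where $d$ is a fixed linear function of $(\tilde\alpha_0,\tilde\chi)$. The signal $x_m=x-Be=(\hat y,\xi,\chi)$ obeys
$$\dot x_m=A_mx_m+Br+(A_m+I)Be+B(\tilde\alpha_0+A_3\tilde\chi). \tag{12}$$
This is a closed-loop reference model, but it is used only in the analysis.

Consider
$$V=\tfrac12\left(e^T\Lambda^{-1}e+\|\tilde\Theta_1\|^2+\|\Psi\|^2+\|\tilde K\|^2\right).$$
By (8), (11) and Lemma 2,
$$\dot V=-e^T(\Lambda^{-1}+\rho^2I)e+e^T(\beta^T\xi+\tilde\gamma_0+d). \tag{13}$$

Take signal norms over any interval $[0,T]$ on which the solution exists, and set
$$E=\|e\|_2,\qquad D=|x(0)|+|w(0)|+|\tilde\gamma(0)|,\qquad R=\bar r+D+E.$$
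Since (12) and the $\zeta$ bank are stable linear systems,
$$\|x_m\|_\infty\le cR,\qquad \|\zeta\|_2+\|\zeta\|_\infty\le c(D+E),$$
with $c$ independent of $T$. Using $y=C^T(x_m+Be)$ in (8) gives $\|\dot\Theta_2\|_2\le cR(D+E)$. Since $\xi$ is a component of $x_m$, (10) and the definition of $\beta$ give
$$\|\tilde\gamma\|_\infty+\|\tilde\gamma\|_2+\|\beta^T\xi\|_2+\|d\|_2\le cD+cR^2(D+E). \tag{14}$$
Let $\lambda=\lambda_{\min}(\Lambda^{-1})$. Integrating (13), with $\rho(T)=\rho(0)+E^2$, we obtain
$$V(T)+\lambda E^2+\tfrac13\left[(\rho(0)+E^2)^3-\rho(0)^3\right]\le V(0)+cE\left[D+R^2(D+E)\right]. \tag{15}$$

The left side grows at least like $E^6$, and the right side at most like $E^4$. Therefore $E$ and $V(T)$ are bounded independently of $T$. This bounds $e,\Theta_1,K,\rho,\Psi,x_m,\zeta$ and $\tilde\gamma$, then $\beta$ and $\Theta_2$, and hence every state. The solution exists for all time, $e\in\mathcal L_2$, and $\dot e$ is bounded. Barbalat's lemma gives $e\to0$, and (12) gives $x-x^o\to0$.

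For Definition 1, take $\vartheta^*=(\Theta_1^*,\Theta_2^*,K^*,0)$. In the coordinates $(\tilde\chi,\tilde\alpha,\tilde\gamma,e,\zeta,x_m)$ the frozen loop is block triangular with Hurwitz diagonal blocks. This proves (a).

In the setting of (c), we have $D=0$, $d=0$ and $V(0)=\|\Delta\|^2/2$. Then (15) implies
$$\lambda E^2\le\tfrac12\|\Delta\|^2+c(\bar r+E)^2E^2,$$
with $c$ independent of $\Delta$. Choose $\delta_0>0$ with $4c\delta_0^2\le\lambda/2$, and let $\bar r\le\delta_0$ and $\|\Delta\|<\delta_0\sqrt\lambda$. As long as $E\le\delta_0$ we have $E^2\le\|\Delta\|^2/\lambda<\delta_0^2$. By continuity in $T$, this bound holds for all $T$. By (12), $\|x-x^o\|_2\le cE$, which proves (c). For $\Delta=0$ we get $e\equiv0$ and $\zeta\equiv0$, which proves (b). ∎

**Remark 1.** Filtering the error in place of the regressor is the idea of adjoint LMS [14]. Shifting the parameter error by a function of the state is the idea of immersion and invariance [15]. The gain law $\dot\rho=|e|^2$ comes from high-gain adaptive stabilization [16]. The step taken here is to use the spare outputs to obtain the antistable representation in (5). Its adjoint is causal and stable, and it acts on $m$ errors instead of $p$ outputs.

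## IV. Order Analysis

Fix any controller (3) that is $\mathcal L_2$-adaptive at one plant $(\Theta^*,\Lambda)$. At $\vartheta=\vartheta^*$ write
$$f=F\sigma+O(|\sigma|^2),\quad h=H\sigma+O(|\sigma|^2),\quad g=\tfrac12Q(\sigma,\sigma)+O(|\sigma|^3),$$
where $Q$ is symmetric, bilinear and vector valued. Let $\mathcal A$ be the Hurwitz matrix in (a).

### A. Tuned Signals and Error Signals

Apply the command $\epsilon r$ from $(0,0,\vartheta^*)$, with $\epsilon$ small. By (a) and (b), $(x,w)$ equals $\epsilon$ times the response of the linearized loop, up to $O(\epsilon^2)$ uniformly in time. By (4) with $\Delta=0$, that response has output $y^o$.

Assumption 1 implies that the only solution of $\dot z=A_mz+Bv$, $z(0)=0$, $C^Tz\equiv0$ is $z\equiv0$, $v\equiv0$. The linearized response is therefore $(x^o,w^o)$, where
$$\dot x^o=A_mx^o+Br,\qquad \dot w^o=F\sigma^o,\qquad \sigma^o=(w^o,C^Tx^o,r), \tag{16}$$
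and it satisfies
$$H\sigma^o=\Theta^{*T}x^o+\Lambda^{-1}r,\qquad Q(\sigma^o,\sigma^o)=0. \tag{17}$$
The second identity is the $\epsilon^2$ term of $\dot\vartheta=0$.

Let $\mathcal R\subset\mathbb R^n\times\mathbb R^q$ be the reachable subspace of (16), and let $\mathcal W$ be its projection on $\mathbb R^q$. Define
$$\mathcal S=\{x:(x,0)\in\mathcal R\},\qquad 
\mathcal T=\{(w,C^Tx,r):(x,w)\in\mathcal R,\ r\in\mathbb R^m\},$$
$$q_1=\dim\mathcal W,\qquad q_2=q-q_1,\qquad a=p-\dim C^T\mathcal S.$$
Every point of $\mathcal R\times\mathbb R^m$ is a value of $(x^o,w^o,r)$, so (17) holds on that whole space. By polarization, $Q$ vanishes on $\mathcal T\times\mathcal T$.

Choose coordinates $w=(w_{\mathrm t},w_{\mathrm e})$ and $y=(y_{\mathrm t},y_{\mathrm e})$ with $\mathcal W=\{w_{\mathrm e}=0\}$ and $C^T\mathcal S=\{y_{\mathrm e}=0\}$. Then $w_{\mathrm e}\in\mathbb R^{q_2}$ and $y_{\mathrm e}\in\mathbb R^a$. On $\mathcal T$, $w=0$ forces $y_{\mathrm e}=0$. Hence there is a matrix $P$ such that
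$$\mathcal T=\{w_{\mathrm e}=0,\ \eta=0\},\qquad \eta=y_{\mathrm e}-Pw_{\mathrm t}.$$
In words, the tuned controller predicts $a$ outputs, and $(w_{\mathrm e},\eta)$ are all the error signals available to it.

Since $F\mathcal T\subset\mathcal W$, every solution of $\dot w=F\sigma$ satisfies
$$\dot w_{\mathrm e}=F_{\mathrm e}w_{\mathrm e}+G_{\mathrm e}\eta \tag{18}$$
for some fixed matrices $F_{\mathrm e},G_{\mathrm e}$. Similarly, with $\psi=(y_{\mathrm t},r)\in\mathbb R^{p+m-a}$, the tuned signals satisfy
$$\dot w^o_{\mathrm t}=F_{\mathrm t}w^o_{\mathrm t}+G_{\mathrm t}\psi^o. \tag{19}$$

Let $\mathcal O_\ell$ be the matrix with block rows $[C\ \ \Theta^*]^TA_m^i$ for $0\le i<\ell$.

**Lemma 3.** If $\mathcal O_\ell$ has full row rank, then $q_1\ge(m+a)\ell$. If $a=p$, then $q_1\ge n$ with no rank condition.

*Proof.* Controllability gives $\dim\mathcal R\ge n$, so $\dim\mathcal S\ge n-q_1$. Invariance of $\mathcal R$ and (17) show that
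$$x\in\mathcal S,\ C^Tx=0\quad\Longrightarrow\quad A_mx\in\mathcal S,\ \Theta^{*T}x=0. \tag{20}$$
Put $\mathcal S_0=\mathcal S$ and $\mathcal S_{i+1}=\{x\in\mathcal S_i:C^TA_m^ix=0\}$. By (20) and induction, $A_m^i\mathcal S_i\subset\mathcal S$. Each step therefore lowers the dimension by at most $p-a$. Also $\mathcal S_\ell\subset\ker\mathcal O_\ell$ by (20). Thus
$$n-q_1-\ell(p-a)\le\dim\mathcal S_\ell\le n-\ell(p+m),$$
which is the first claim.

If $a=p$, then (20) makes $\mathcal S$ an $A_m$-invariant subspace of $\ker C^T$. Observability gives $\mathcal S=0$, and so $q_1\ge n$. ∎

### B. Mismatches That the Update Law Must Detect

Call $r$ a *probe* if it is a finite sum of sinusoids with positive integer frequencies $\omega$, where no $j\omega$ is an eigenvalue of $F_{\mathrm e}$ or of the map $w\mapsto F(w,0,0)$. Only finitely many frequencies are excluded.

For $\Delta\in\mathbb R^{n\times m}$, let $X^\Delta=(x^\Delta,w^\Delta)$ solve
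$$\dot X^\Delta=\mathcal AX^\Delta-\begin{bmatrix}B\Lambda\\0\end{bmatrix}\Delta^Tx^o,\qquad X^\Delta(0)=0, \tag{21}$$
and put $y^\Delta=C^Tx^\Delta$ and $\sigma^\Delta=(w^\Delta,y^\Delta,0)$. Under a probe, all of these signals converge exponentially to periodic steady states. The next lemma is proved by a slow adaptation argument in the manner of [17].

**Lemma 4.** Let $r$ be a probe, and suppose that
$$\left\langle (w^\Delta_{\mathrm e},\eta^\Delta)\,(w^o_{\mathrm t},\psi^o)^T\right\rangle=0. \tag{22}$$
Then $\Delta^Tx^o\equiv0$ in steady state.

*Proof.* Since $\sigma^o\in\mathcal T$ and $Q$ vanishes on $\mathcal T\times\mathcal T$, the vector $Q(\sigma^o,\sigma^\Delta)$ is bilinear in the two factors of (22). It therefore has zero mean, and its integral over $[0,t]$ is bounded in $t$.

Run the nonlinear loop from $(0,0,\vartheta^*)$, with command $\epsilon r$ and plant parameter $\Theta^*+\kappa\Delta$. Let a prime denote the derivative in $\kappa$ at $\kappa=0$. Dividing (4) by $\kappa^2$ and letting $\kappa\to0$ gives
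$$\int_0^T|y'|^2dt\le c_0\|\Delta\|^2\quad\text{for every }T. \tag{23}$$

Along the solution with $\kappa=0$ we have $\vartheta\equiv\vartheta^*$ and $\sigma=\epsilon\sigma^o+O(\epsilon^2)$. The vanishing conditions on (3) then give, uniformly in time,
$$\partial_\vartheta f,\ \partial_\vartheta h=O(\epsilon),\qquad \partial_\vartheta g=O(\epsilon^2),\qquad \partial_\sigma g=\epsilon Q(\sigma^o,\cdot)+O(\epsilon^2).$$
Set $Z=(x',w')-\epsilon X^\Delta$ and $M(t)=\max_{[0,t]}|\vartheta'|$. The variational equation for $(x,w)$ gives
$$\dot Z=(\mathcal A+O(\epsilon))Z+O(\epsilon)\vartheta'+O(\epsilon^2),\qquad Z(0)=0.$$
As $\mathcal A$ is Hurwitz, $|Z|\le c(\epsilon^2+\epsilon M)$ for small $\epsilon$. The variational equation for $\vartheta$ becomes
$$\dot\vartheta'=\epsilon^2Q(\sigma^o,\sigma^\Delta)+O(\epsilon^3+\epsilon^2M),\qquad \vartheta'(0)=0.$$
Hence
$$M(t)\le c\epsilon^2+c\epsilon^3t+c\epsilon^2\int_0^tM.$$

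Fix $\tau>0$ and take $T=\tau/\epsilon^2$. Gronwall's inequality gives $M(T)\le c(\epsilon^2+\tau\epsilon)e^{c\tau}$. Thus $y'=\epsilon y^\Delta+O(\epsilon^2)$ on $[0,T]$, with a constant that depends on $\tau$. Letting $\epsilon\to0$ in (23) gives
$$\tau\langle|y^\Delta|^2\rangle\le c_0\|\Delta\|^2.$$
Since $\tau$ is arbitrary, $y^\Delta=0$ in steady state.

In steady state we then have $\dot w^\Delta=F(w^\Delta,0,0)$, so $w^\Delta=0$ by the choice of frequencies. The plant part of (21) reduces to
$$\dot x^\Delta=A_mx^\Delta-B\Lambda(\Theta^{*T}x^\Delta+\Delta^Tx^o),\qquad C^Tx^\Delta=0.$$
Assumption 3, applied at each frequency, gives $x^\Delta=0$ and $\Delta^Tx^o=0$. ∎

**Lemma 5.** $a\ge m$.

*Proof.* Suppose $a<m$, and use a probe with one frequency $\omega$. In steady state $x^o=\operatorname{Re}(\hat xe^{j\omega t})$, where $\hat x$ can be any vector in the $m$-dimensional complex space $(j\omega I-A_m)^{-1}B\,\mathbb C^m$. The frequency response of (21) from $\Delta^Tx^o$ to $\eta^\Delta$ is an $a\times m$ matrix, so it has a nonzero kernel.

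We can choose $\hat x$ and a real $\Delta$ so that $\Delta^T\hat x$ is a nonzero element of this kernel. If $m=1$, the kernel is all of $\mathbb C$. If $m\ge2$, choose $\hat x$ with linearly independent real and imaginary parts. Then $\Delta^T\hat x$ can be any vector in $\mathbb C^m$.

With this choice $\eta^\Delta=0$ in steady state, and (18) gives $w^\Delta_{\mathrm e}=0$. So (22) holds while $\Delta^Tx^o\not\equiv0$, contradicting Lemma 4. ∎

The matrix in (22) has more than $q_1q_2$ entries, but the filter equations make most of them redundant.

**Lemma 6.** $a\,q_1+(p+m-a)(q_2+a)\ge mn$.

*Proof.* Use a probe with $n$ frequencies in each input channel, all distinct. By controllability, the steady-state values of $x^o$ span $\mathbb R^n$. Lemma 4 then shows that (22) forces $\Delta=0$.

The signal $w^\Delta_{\mathrm e}$ stays in the controllable subspace $\mathcal C$ of (18). Choose $J$ so that $F_{\mathrm e}+G_{\mathrm e}J$, restricted to $\mathcal C$, shares no eigenvalue with $-F_{\mathrm t}$. Impose the conditions
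$$\left\langle(\eta^\Delta-Jw^\Delta_{\mathrm e})\,w_{\mathrm t}^{oT}\right\rangle=0,\qquad 
\left\langle(w^\Delta_{\mathrm e},\eta^\Delta)\,\psi^{oT}\right\rangle=0. \tag{24}$$
These are $aq_1+(p+m-a)(q_2+a)$ homogeneous linear equations in the $mn$ entries of $\Delta$.

Let $\Sigma=\langle w^\Delta_{\mathrm e}w_{\mathrm t}^{oT}\rangle$. The derivative of the bounded signal $w^\Delta_{\mathrm e}w_{\mathrm t}^{oT}$ has zero mean, so (18), (19) and (24) give
$$(F_{\mathrm e}+G_{\mathrm e}J)\Sigma+\Sigma F_{\mathrm t}^T=0.$$
The columns of $\Sigma$ lie in $\mathcal C$, so $\Sigma=0$ by the choice of $J$. Together with (24), this yields (22). The system (24) thus has only the solution $\Delta=0$, and it must contain at least $mn$ equations. ∎

### C. The Square Case

**Theorem 2.** Under Assumptions 1–4 with $p=m$, every controller (3) that is $\mathcal L_2$-adaptive at some plant has $q\ge n$.

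*Proof.* Lemma 5 gives $a=p$, and Lemma 3 gives $q\ge q_1\ge n$. ∎

**Remark 2.** Both the controller of [1] and (6)–(8) attain this bound. The proof also shows that $\mathcal S=0$, so on tuned linearized trajectories $x$ is a linear function of $w$. In this sense every such controller for a square plant contains a full state observer.

### D. The Non-square Case

**Theorem 3.** Under Assumptions 1–4, let a controller (3) be $\mathcal L_2$-adaptive at a plant for which $\mathcal O_\ell$ has full row rank. Then $q\ge2m\ell$. If also $p\ge5m$, then
$$q\ge\left(3-\frac mp\right)m\ell-2m. \tag{25}$$

*Proof.* Lemmas 3 and 5 give $q\ge(m+a)\ell\ge2m\ell$. They also give (25) when $a\ge2m$.

Now let $p\ge5m$ and $m\le a\le2m$, and put $b=p+m-a$, so that $b\ge a$. The rank condition implies $n\ge\ell(a+b)$. By Lemmas 6 and 3,
$$\begin{aligned}
b(q+a)&=aq_1+b(q_2+a)+(b-a)q_1\\
&\ge m\ell(a+b)+(b-a)(m+a)\ell\\
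&=\ell(2mb+ab-a^2).
\end{aligned}$$
Hence $q\ge\ell(2m+\varphi(a))-2m$, where $\varphi(a)=a-a^2/(p+m-a)$. This function is concave on $[m,2m]$, with
$$\varphi(m)=m-\frac{m^2}{p},\qquad \varphi(2m)=2m-\frac{4m^2}{p-m}\ge m.$$
So $\varphi\ge m-m^2/p$ on that interval, which proves (25). ∎

## V. Comparison of the Bounds

Fix any nonempty open set of matrices $\Theta^*$, such as the interior of the uncertainty ball in [1], and any nonempty set of admissible $\Lambda$. Let $q^*$ be the least filter order of a controller (3) that is $\mathcal L_2$-adaptive at all of these plants.

**Corollary 1.** If $p=m$, then $q^*=n$. If $5m\le p\le n$, then for Lebesgue almost every $(A_m,B,C)$ with $A_m$ Hurwitz,
$$\left(3-\frac mp\right)m\left\lfloor\frac n{p+m}\right\rfloor-2m\ \le\ q^*\ \le\ m+3m\left\lceil\frac{n-m}{p-m}\right\rceil. \tag{26}$$
In particular, $q^*=(3+o(1))mn/p$ as $p/m\to\infty$ and $n/p\to\infty$. The same statements hold if global boundedness and asymptotic tracking are also required.

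*Proof.* Combine (9), Theorems 1–3 and Lemma 7 in Appendix B. ∎

**Remark 3.** For the generic models in (26), a known plant needs only the $\gamma$ bank. The law $u=\Theta_1^{*T}y_1+\gamma_0+\Lambda^{-1}r$, with $\Theta_2=\Theta_2^*$, has $m\mu$ states. Conversely, the proof of Lemma 3 applies to any fixed linear compensator that gives $y=y^o$ from rest, and yields $q\ge m\ell$. For almost every known plant the optimal order is therefore $(1+o(1))mn/p$, and adaptation triples it.

The table evaluates these formulas for generic models.

| $(n,m,p)$ | Design of [1] | Lower bound in (26) | Controller (6)–(8) | Known plant, $m\mu$ |
|---|---|---|---|---|
| $(100,1,9)$ | 100 | 27 | 40 | 13 |
| $(210,2,40)$ | 210 | 26 | 38 | 12 |
| $(1000,1,49)$ | 1000 | 58 | 64 | 21 |

## VI. Conclusions

Among smooth $\mathcal L_2$-adaptive controllers, the closed-loop reference model of [1] has exactly minimal filter order for square plants. For generic models with $m\ll p\ll n$, its order can be reduced by a factor asymptotic to $p/(3m)$ and no further, while global tracking is retained. The exact constant for a fixed ratio $p/m>1$ is not determined here. The lower bounds do not cover nonsmooth or time-varying controllers, or update laws that have a linear term or keep moving when tuned.

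## Appendix A: Proof of Lemma 1

By Assumption 1, choose output coordinates with $C^TB=[I\ 0]^T$. Take as state coordinates $y_1$ and a vector $x_2$ of $n-m$ independent functionals that vanish on the range of $B$. Then
$$\dot x_2=A_{21}y_1+A_{22}x_2,\qquad y_2=C_2x_2.$$
The transmission zeros are the unobservable eigenvalues of $\{A_{22},C_2\}$. An observability decomposition $x_2=(\xi,\chi_0)$ gives
$$\dot\xi=A_o\xi+A_{o1}y_1,\qquad y_2=C_o\xi,\qquad \dot\chi_0=A_z\chi_0+A_{zo}\xi+A_{z1}y_1,$$
where $A_z$ is Hurwitz by Assumption 3. Let $\mu$ be the observability index of $\{A_o,C_o\}$, with $\mu=0$ if $\xi$ is absent.

By the Brunovský form [18], an observable pair $\{A,C_o\}$ of index $\mu$ admits an $L$ with $(A+LC_o)^\mu=0$. Both $A_o+I$ and $I-A_o$ have index $\mu$ with $C_o$. This provides
$$N_-=A_o+I+L_-C_o,\qquad N_+=I-A_o+L_+C_o.$$
The two equations for $\xi$ in (5) follow with $G_-=[A_{o1}\ \ {-L_-}]$ and $G_+=[A_{o1}\ \ L_+]$.

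Finally, $A_z$ and $I-N_+$ have disjoint spectra, so $Y(I-N_+)-A_zY=A_{zo}$ has a solution $Y$. Then $\chi=\chi_0-Y\xi$ satisfies the last equation in (5). ∎

## Appendix B: Generic Reference Models

**Lemma 7.** Let $m<p\le n$. For almost every $(A_m,B,C)$ with $A_m$ Hurwitz, Assumptions 1–3 hold, $n_z=0$ and $\mu\le\lceil(n-m)/(p-m)\rceil$. Moreover, for almost every $\Theta^*$, the matrix $\mathcal O_\ell$ has full row rank for $\ell=\lfloor n/(p+m)\rfloor$.

*Proof.* Minimality holds almost everywhere, as does invertibility of the top $m\times m$ blocks of $B$ and $C^TB$. Using these blocks as pivots in Appendix A makes $\{A_{22},C_2\}$ a rational function of $(A_m,B,C)$ that takes every possible value.

Each remaining claim says that an observability matrix with a given number $k$ of block rows has maximal rank. That is the nonvanishing of a rational minor, so one example suffices. Take the shift matrix, with output rows that select coordinates $1,1+k,1+2k,\dots$, using zero rows once the coordinates are exhausted. The statement about $\Theta^*$ follows by Fubini's theorem. ∎
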